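\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[center,sc]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\kl}{\underline{k}}
\newcommand{\kr}{\overline{k}}
\newcommand{\PL}{\underline{P}}
\newcommand{\PR}{\overline{P}}
\newcommand{\e}{\bm{e}}

\title{\textsc{Hybrid Domains and Probabilistic\\ Fixed Ballot Rules: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Chatterji, Roy, Sadhukhan, Sen and Zeng proved that a domain of strict
preferences over finitely many (at least three) alternatives is hybrid if it
satisfies minimal richness, diversity and no-restoration. They also proved that
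the unanimous and strategy-proof random social choice functions on such a domain
are exactly the probabilistic fixed ballot rules, with a random-dictatorship
condition on the ballots unless the domain is single-peaked. We give a short,
self-contained proof of both statements. It relies on no earlier
characterization theorem, and it gives a formula for the two thresholds of the
domain.
\end{abstract}

\section{Introduction}

This paper aims to prove the main theorem of \citet{CRSSZ} directly from the
definitions. The theorem has two parts, one about preference domains and one
about the voting rules that they admit. Both concern \emph{regular} domains of
strict preferences over a finite set of at least three alternatives. In a
regular domain every alternative can be ranked first, and two of the preferences
are the reverse of each other. Moreover, for any given pair of alternatives, one
can pass between any two preferences by swaps within the domain while reversing
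that pair at most once.

Place the alternatives on a line in the order given by the two reversed
preferences. The first part of the theorem says that a regular domain is
\emph{hybrid}: there are two thresholds on the line, single-peakedness can fail
only between them, and a graph associated with the domain meets two richness
conditions. The second part says that the unanimous and strategy-proof random
rules are the \emph{probabilistic fixed ballot rules}. When the thresholds are
not neighbors, the ballots must in addition divide probability between the two
ends of the line as a random dictatorship does.

The original proof has thirteen lemmas and builds on several substantial
theorems. From \citet{KRSYZ} it takes the tops-only property and the equivalence
of local and global strategy-proofness. It uses the characterizations of
\citet{EPS} and \citet{RS} for single-peaked domains, and the random dictatorship
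theorem of \citet{G}. It analyzes two-voter rules on cycles of the graph, passes
to more voters by the ramification argument of \citet{CSZ}, and then extends the
rule to the domain of all hybrid preferences.

The proof given here needs none of these theorems or constructions. Its main tool
is the following property of a unanimous and strategy-proof rule on a regular
domain.
\begin{quote}
\emph{If two preferences in the domain rank a common alternative above $k$, then
a voter who switches from one to the other does not change the probability
of~$k$.}
\end{quote}
Comparing each voter's preference with the two reversed preferences gives the
fixed ballot formula at once, for any number of voters. Next, call $k$ a
\emph{valley} if some preference in the domain ranks an alternative on each side
of $k$ above $k$. At a valley, the same property forces the power of coalitions to
be additive. If there are valleys, the thresholds sit just outside the first and
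the last of them, and additivity at these two is all that the
random-dictatorship condition requires.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} fixes the
notation. Sections~\ref{sec:hybrid} and~\ref{sec:rules} state the results on
domains and on rules, and Section~\ref{sec:end} contains closing comments. The
complete proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\subsection{Relationship with the Literature}\label{sec:lit}

Fixed ballot rules go back to \citet{M}. Their probabilistic version is due to
\citet{EPS}, and \citet{RS} treat smaller single-peaked domains. \citet{PRS}
characterize random rules for preferences that are single-peaked on a given
graph. From this literature we take the idea of reading the ballots off the
profiles at which every voter is at an end of the line. The property displayed
above is a variant of uncompromisingness \citep{BJ}.

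The theorem proved here belongs to \citet{CRSSZ}, and theirs is the only earlier
proof of it that we know. We keep two of their devices. One is to follow the
peaks along a path of preferences, as in their Lemmas 1 and 3. The other is to
reroute a path in the graph through a new vertex: our Lemma~\ref{lem:inclusion}
condenses their Lemmas 2 and 4.\footnote{Numbers refer to the arXiv version of
their paper.}

The study of a random rule through swaps of consecutively ranked alternatives,
including our Lemma~\ref{lem:swap}, is due to \citet{G}. So is the observation
that the effect of a swap depends on the other voters only through their rankings
of the swapped pair. The argument for this by linear independence, which we use
in Lemma~\ref{lem:invariance}, appears in \citet[Lemma~1]{F}. That paper gives a
short proof and a generalization of Gibbard's theorems on domains that contain a
shortest path of swaps between any two of their members. This condition asks one
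path to serve all pairs of alternatives, whereas no-restoration lets the path
depend on the pair. Hybrid domains and fixed ballots are not treated there. That
swaps below the peak have no effect on a unanimous and strategy-proof rule is
part of the tops-only results of \citet{CZ} and \citet{KRSYZ}. We prove what we
need of all these facts.

Our contribution is the direct route from these facts to the characterization.
It consists of the description of the thresholds by valleys, the derivation of
the ballot formula and of additivity from a single invariance property, and a
check of strategy-proofness that needs no local-to-global theorem.

\section{The Basic Model}\label{sec:model}

There are $m\ge 3$ alternatives, $A=\{1,\dots,m\}$, and a set $N$ of $n\ge2$
voters. We write $[x,y]=\{k\in A: x\le k\le y\}$. A \emph{preference} $Q$ is a
strict linear order on $A$. The notation $x\,Q\,y$ means that $x$ is ranked above
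$y$, and $r_1(Q)$ is the first-ranked alternative, or \emph{peak}. An \emph{upper
contour set} of $Q$ consists of its $l$ best alternatives, for some
$0\le l\le m$. A \emph{domain} $\D$ is a set of preferences, and a \emph{profile}
is an element $P=(P_i,P_{-i})$ of $\D^n$.

Two preferences are \emph{adjacent} if one results from the other by swapping two
consecutively ranked alternatives. A \emph{path} is a finite sequence of distinct
preferences in $\D$ whose successive terms are adjacent.

\begin{definition}
A domain $\D$ is \textbf{regular} if it has the following three properties.
\begin{itemize}
\item \textbf{Minimal richness}: every alternative is the peak of a member of
$\D$.
\item \textbf{Diversity}: $\D$ contains a preference together with its reverse.
\item \textbf{No-restoration} \citep{S}: for any distinct $Q,Q'\in\D$ and any
distinct $a,b\in A$, some path from $Q$ to $Q'$ swaps $a$ and $b$ at most once.
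\end{itemize}
\end{definition}

Choose two reversed preferences in $\D$ and label the alternatives so that these
are
\[
\PL=(1\;2\;\cdots\;m)\qquad\text{and}\qquad \PR=(m\;\cdots\;2\;1),
\]
listed from best to worst. No-restoration implies that any two members of $\D$ are
joined by a path, and that
\begin{equation}
\begin{gathered}
\text{if $Q,Q'\in\D$ both rank $a$ above $b$, then they are joined}\\
\text{by a path all of whose members rank $a$ above $b$.}
\end{gathered}\tag{NR}\label{eq:NR}
\end{equation}
When $Q=Q'$ the path has a single term.

Let $\Delta(A)\subset\mathbb{R}^A$ be the set of lotteries, and let $\e_k$ be the
lottery that selects $k$ for sure. A \textbf{random social choice function}
(RSCF) is a function $\varphi:\D^n\to\Delta(A)$. We write $\varphi_k(P)$ and
$\varphi_B(P)$ for the probabilities of $k\in A$ and $B\subseteq A$ under
$\varphi(P)$.

\begin{definition}
An RSCF $\varphi$ is \textbf{unanimous} if $\varphi(P)=\e_k$ whenever all voters
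have peak $k$ at $P$. It is \textbf{strategy-proof} if
$\varphi_U(P_i,P_{-i})\ge\varphi_U(Q,P_{-i})$ for every profile $P$, voter $i$,
report $Q\in\D$ and upper contour set $U$ of $P_i$.
\end{definition}

\section{Hybrid Domains and their Valleys}\label{sec:hybrid}

The next two definitions are those of \citet{CRSSZ}. For \emph{thresholds}
$1\le\kl<\kr\le m$, put $L=[1,\kl]$, $M=[\kl,\kr]$ and $R=[\kr,m]$.

\begin{definition}
A preference $Q$ is \textbf{$(\kl,\kr)$-hybrid} if the following hold.
\begin{itemize}
\item[(H1)] If $k$ and $y$ are both in $L$ or both in $R$, and $k$ lies strictly
between $r_1(Q)$ and $y$, then $k\,Q\,y$.
\item[(H2)] If $r_1(Q)\in L$, then $\kl$ is the best member of $M$ under $Q$. If
$r_1(Q)\in R$, then $\kr$ is.
\end{itemize}
\end{definition}

Distinct alternatives $x$ and $y$ are \emph{strongly connected}, written
$x\approx y$, if they are the peaks of two adjacent members of $\D$ \citep{CSS}.
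Those two preferences then have $x$ and $y$ in the first two places. Let $G$ be
the graph on $A$ with these edges, and let $G^M$ be the subgraph induced on $M$. A
\emph{vertex-path} is a sequence of distinct vertices whose successive terms are
joined by edges. A \emph{leaf} is a vertex with exactly one neighbor.

\begin{definition}
A domain $\D$ is a \textbf{$(\kl,\kr)$-hybrid domain} if all its members are
$(\kl,\kr)$-hybrid and it meets two further conditions.
\begin{itemize}
\item \textbf{Path-inclusion}: every alternative lies on a vertex-path of $G$ from
$1$ to $m$.
\item \textbf{No-leaf}: if $\kr-\kl>1$, then $G^M$ has no leaf.
\end{itemize}
\end{definition}

We locate the thresholds by recording where single-peakedness fails.

\begin{definition}
An alternative $k$ is a \textbf{valley} of $\D$ if there are $Q\in\D$ and $x<k<y$
with $x\,Q\,k$ and $y\,Q\,k$. The set of valleys is denoted by $V$.
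\end{definition}

Clearly $V\subseteq[2,m-1]$. In the definition, one of $x$ and $y$ can always be
replaced by the peak of $Q$. Hence
\begin{equation}\label{eq:nonvalley}
k\notin V\iff
\text{$k\,Q\,y$ whenever $Q\in\D$ and $k$ is strictly between $r_1(Q)$ and $y$.}
\end{equation}

\begin{example}
By \eqref{eq:nonvalley}, $V=\emptyset$ exactly when every member of $\D$ is
single-peaked on the line $1<\dots<m$. At the other extreme, the domain of all
preferences has $V=[2,m-1]$.
\end{example}

\begin{theorem}\label{thm:domain}
Every regular domain $\D$ is a $(\kl,\kr)$-hybrid domain for some
$1\le\kl<\kr\le m$. If $V=\emptyset$, the pairs with this property are exactly
those with $\kr-\kl=1$. If $V\neq\emptyset$, the only such pair is
\[
\kl=\min V-1,\qquad \kr=\max V+1 .
\]
\end{theorem}

The first sentence is Theorem 1 of \citet{CRSSZ}. The proof, in
Appendix~\ref{app:A}, runs as follows. Conditions (H1) and (H2) say that all
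valleys lie strictly between the thresholds. If a vertex $k$ is deleted from $G$,
everything to its left is still connected to $1$ and everything to its right is
still connected to $m$; this gives path-inclusion. Finally, the valleys are the
alternatives that some edge jumps over, and so the no-leaf condition says that
the inner neighbor of each threshold on the line is a valley.

\section{Probabilistic Fixed Ballot Rules and\\ their Characterization}
\label{sec:rules}

For a profile $P$ and $1\le k\le m+1$, let $S(k,P)=\{i\in N: r_1(P_i)\ge k\}$. A
family of \emph{probabilistic ballots} assigns a lottery $\beta_S$ to each
coalition $S\subseteq N$. Given such a family, we write
\[
w_k(S)=\beta_S([k,m])\quad(k\in A),\qquad w_{m+1}(S)=0 .
\]

\begin{definition}\label{def:PFBR}
An RSCF $\varphi$ is a \textbf{probabilistic fixed ballot rule} (PFBR) if
\[
\varphi_k(P)=w_k\big(S(k,P)\big)-w_{k+1}\big(S(k+1,P)\big)
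\qquad(P\in\D^n,\ k\in A)
\]
for some family of ballots with the following two properties.
\begin{itemize}
\item \textbf{Ballot unanimity}: $\beta_\emptyset=\e_1$ and $\beta_N=\e_m$.
\item \textbf{Monotonicity}: $w_k(S)\le w_k(T)$ whenever $S\subseteq T$ and
$k\in A$.
\end{itemize}
It is a \textbf{$(\kl,\kr)$-PFBR} if the ballots also meet the \textbf{constrained
random-dictatorship condition}: there are weights $\varepsilon_i\ge0$ summing to
one such that
\[
\beta_S(R)=\sum_{i\in S}\varepsilon_i\quad\text{and}\quad
\beta_S(L)=\sum_{i\notin S}\varepsilon_i\qquad(S\subseteq N).
\]
\end{definition}

\begin{remark}
Summing over $[k,m]$, we see that the formula defining a PFBR is equivalent to
\begin{equation}\label{eq:tail}
\varphi_{[k,m]}(P)=w_k\big(S(k,P)\big)\qquad(P\in\D^n,\ k\in A).
\end{equation}
Also $\beta_S(R)=w_{\kr}(S)$ and $\beta_S(L)=1-w_{\kl+1}(S)$, and $w_k(S)$ is
nonincreasing in $k$. The equations in the constrained random-dictatorship
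condition are therefore equivalent to
\begin{equation}\label{eq:additive}
w_k(S)=\sum_{i\in S}\varepsilon_i\qquad(S\subseteq N,\ \kl<k\le\kr).
\end{equation}
\end{remark}

We can now state the main result, which is Theorem 2 of \citet{CRSSZ}.

\begin{theorem}\label{thm:rule}
Suppose that $\D$ is regular.
\begin{itemize}
\item[\rm(i)] There are thresholds $1\le\kl<\kr\le m$ for which $\D$ is a
$(\kl,\kr)$-hybrid domain.
\item[\rm(ii)] Take any such thresholds. If $\kr-\kl=1$, the unanimous and
strategy-proof RSCFs on $\D^n$ are exactly the PFBRs. If $\kr-\kl>1$, they are
exactly the $(\kl,\kr)$-PFBRs.
\end{itemize}
\end{theorem}

Appendix~\ref{app:B} contains the proof. For sufficiency, we break a misreport
into moves that each shift probability from a better alternative to a worse one.
Necessity takes three steps.
\begin{description}
\item[Step 1.] A voter cannot change the probability of $k$ by a sequence of swaps
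during which $k$ is never her peak.
\item[Step 2.] So the probability of $[k,m]$ stays the same when the voters in
$S(k,P)$ switch to $\PR$ and the others switch to $\PL$. This is \eqref{eq:tail}.
\item[Step 3.] If $k$ is a valley, even a switch between $\PL$ and $\PR$ leaves the
probability of $k$ unchanged. This makes $w_k$ a probability measure on $N$, and
\eqref{eq:additive} follows.
\end{description}

\section{Conclusion}\label{sec:end}

On a regular domain, the valleys determine both the thresholds and the
restriction on the ballots, and the graph $G$ is needed only for the two
conditions stated in terms of it. The proof also shows what each axiom does.
Steps 1 and 2 do not use minimal richness, so under diversity and no-restoration
alone every unanimous and strategy-proof RSCF is a PFBR. On the domain of all
preferences, the thresholds are $1$ and $m$, and \eqref{eq:tail} and
\eqref{eq:additive} give $\varphi(P)=\sum_i\varepsilon_i\,\e_{r_1(P_i)}$. The
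random dictatorship theorem of \citet{G}, which is an ingredient of the original
proof, thus comes out as a special case.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:domain}}\label{app:A}

Throughout the Appendix, $\D$ is regular. Write $Q\equiv_k Q'$ if $Q$ and $Q'$ are
joined by a path in which no preference has peak $k$. This relation is symmetric
and transitive. The first lemma serves both theorems.

\begin{lemma}\label{lem:link}
Let $Q\in\D$ and $k\in A$.
\begin{itemize}
\item[\rm(a)] If $r_1(Q)<k$, then $Q\equiv_k\PL$. If $r_1(Q)>k$, then
$Q\equiv_k\PR$.
\item[\rm(b)] If $k$ is a valley, then $\PL\equiv_k\PR$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:NR}, two members of $\D$ that rank a common alternative above $k$ are
related by $\equiv_k$. For (a), take $r_1(Q)$ as the common alternative. For (b),
take a preference in $\D$ that ranks some $x<k$ and some $y>k$ above $k$. It has
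$x$ in common with $\PL$ and $y$ in common with $\PR$.
\end{proof}

Say that an edge $x\approx y$ \emph{jumps over} $k$ if $k$ is strictly between $x$
and $y$.

\begin{lemma}\label{lem:graph}
The graph $G$ is connected, and the following hold for each $k\in A$.
\begin{itemize}
\item[\rm(a)] Every $x<k$ is joined to $1$, and every $x>k$ is joined to $m$, by a
vertex-path that avoids $k$.
\item[\rm(b)] The alternative $k$ is a valley if and only if some edge jumps over
it.
\end{itemize}
\end{lemma}

\begin{proof}
Along a path of preferences, successive peaks are equal or strongly connected. So
the peaks trace a walk in $G$, which contains a vertex-path with the same ends.
Since every alternative is a peak, $G$ is connected, and
Lemma~\ref{lem:link}(a) gives (a). If $k$ is a valley, Lemma~\ref{lem:link}(b)
gives a vertex-path from $1$ to $m$ that avoids $k$, and one of its edges must
jump over $k$. Conversely, if $x\approx y$ jumps over $k$, a member of $\D$ with
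$x$ and $y$ in the first two places shows that $k$ is a valley.
\end{proof}

The next three lemmas treat the three requirements on a hybrid domain in turn.
Fix any $1\le\kl<\kr\le m$.

\begin{lemma}\label{lem:hybrid}
All members of $\D$ are $(\kl,\kr)$-hybrid if and only if $L\cup R$ contains no
valley.
\end{lemma}

\begin{proof}
In each comparison $k\,Q\,y$ demanded by (H1) or (H2), the alternative $k$ belongs
to $L\cup R$ and is either the peak or strictly between the peak and $y$. So
\eqref{eq:nonvalley} gives the ``if'' part.

For the converse, let $Q$ be hybrid and let $k\in L$ be strictly between $r_1(Q)$
and $y$; the case $k\in R$ is symmetric. By \eqref{eq:nonvalley} we must show
$k\,Q\,y$. If $y\in L$, this is (H1). Otherwise $r_1(Q)<k\le\kl<y$. Then each of
the first three terms of the list $k,\ \kl,\ \min\{y,\kr\},\ y$ is equal to or
ranked above the next, by (H1), (H2) and (H1) respectively.
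\end{proof}

\begin{lemma}\label{lem:inclusion}
The path-inclusion condition holds.
\end{lemma}

\begin{proof}
Let $B$ be the set of vertices that lie on a vertex-path from $1$ to $m$, and
suppose $B\ne A$. As $G$ is connected, $B$ is nonempty and there is an edge
$x\approx y$ with $x\in B$ and $y\notin B$. Let $\pi$ be a vertex-path from $1$ to
$m$ through $x$. By Lemma~\ref{lem:graph}(a), some vertex-path leads from $y$ to
$1$ or $m$ and avoids $x$. Follow it up to its first vertex $z$ on $\pi$, so that
$z\ne x$. Replace the part of $\pi$ between $x$ and $z$ by $(x,y,\dots,z)$,
reversed if $z$ precedes $x$ on $\pi$. The result is a vertex-path from $1$ to $m$
through $y$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:leaf}
Suppose that $\kr-\kl>1$ and that $L\cup R$ contains no valley. Then $G^M$ has no
leaf if and only if $\kl+1$ and $\kr-1$ are valleys.
\end{lemma}

\begin{proof}
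By Lemma~\ref{lem:graph}(b), no edge jumps over a threshold. So a vertex strictly
between the thresholds has all its neighbors in $M$, and by
Lemma~\ref{lem:inclusion} it has at least two. By symmetry, it remains to show that
$\kl$ is a leaf of $G^M$ exactly when $\kl+1\notin V$.

Since no edge jumps over a threshold, every edge that leaves $L$ joins $\kl$ to a
vertex of $M$. There is such an edge because $G$ is connected. If
$\kl+1\notin V$, no edge jumps over $\kl+1$, so $\kl+1$ is the only neighbor of
$\kl$ in $M$. If $\kl+1\in V$, some edge jumps over it. That edge leaves $L$, so it
is $\kl\approx y$ with $y\in M$ and $y>\kl+1$. By Lemma~\ref{lem:graph}(a), some
vertex-path from $1$ to $\kl+1$ avoids $y$. It also leaves $L$, and thereby gives
$\kl$ a second neighbor in $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
If $\kr-\kl=1$, then $L\cup R=A$. By Lemmas~\ref{lem:hybrid}
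and~\ref{lem:inclusion}, $\D$ is then a $(\kl,\kr)$-hybrid domain exactly when
$V=\emptyset$. If $\kr-\kl>1$, Lemmas~\ref{lem:hybrid}--\ref{lem:leaf} show that it
is one exactly when $V\ne\emptyset$, $\min V=\kl+1$ and $\max V=\kr-1$. Since
$V\subseteq[2,m-1]$, some pair of thresholds always qualifies.
\end{proof}

\section{Proof of Theorem \ref{thm:rule}}\label{app:B}

Part (i) is contained in Theorem~\ref{thm:domain}. For part (ii), let $\D$ be a
$(\kl,\kr)$-hybrid domain. By Theorem~\ref{thm:domain}, $L\cup R$ contains no
valley, and if $\kr-\kl>1$ then $\kl+1$ and $\kr-1$ are valleys.

\medskip\noindent
(\textbf{Sufficiency}) Let $\varphi$ be a PFBR, satisfying \eqref{eq:additive} if
$\kr-\kl>1$. If all peaks at $P$ equal $k$, then
$\varphi_k(P)=w_k(N)-w_{k+1}(\emptyset)=1$. So $\varphi$ is unanimous.

Fix $i$ and $P_{-i}$. The outcome depends on the report of voter $i$ only through
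its peak $x$; denote it by $\lambda^x$. Moving that peak from $k-1$ to $k$ adds $i$
to $S(k,P)$ and leaves $S(l,P)$ unchanged for $l\neq k$. So \eqref{eq:tail} and
monotonicity give
\[
\lambda^k-\lambda^{k-1}=d_k(\e_k-\e_{k-1}),\qquad
d_k=w_k(T_k\cup\{i\})-w_k(T_k)\ge0,
\]
where $T_k=\{j\ne i:r_1(P_j)\ge k\}$. The number $d_k$ is the same for all $k$ with
$\kl<k\le\kr$: either there is only one such $k$, or \eqref{eq:additive} gives
$d_k=\varepsilon_i$. These differences therefore telescope within $M$, and we
obtain
\begin{equation}\label{eq:move}
\text{$\lambda^y-\lambda^x$ is a nonnegative multiple of $\e_y-\e_x$ \ if
$|x-y|=1$ or $x,y\in M$.}
\end{equation}

Now let $P_i\in\D$ have peak $t$, and consider a report with peak $s\ne t$. Form
the list $t=z_0,z_1,\dots,z_q=s$ whose inner terms are the members of $L\cup R$
strictly between $t$ and $s$, in order from $t$ to $s$. Only alternatives strictly
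between the thresholds are skipped, so \eqref{eq:move} applies to each pair
$z_l,z_{l+1}$. Moreover $z_l\,P_i\,z_{l+1}$. For $l=0$ this is because $z_0$ is the
peak, and for $0<l<q$ it follows from \eqref{eq:nonvalley}, since $z_l\notin V$.
Thus each step from $\lambda^{z_l}$ to $\lambda^{z_{l+1}}$ can only shift
probability from a better alternative to a worse one. No upper contour set of
$P_i$ gains probability along the way, so $\varphi$ is strategy-proof.

\medskip\noindent
(\textbf{Necessity}) Let $\varphi$ be unanimous and strategy-proof.

\medskip\noindent
\textbf{Step 1.} We first find changes of report that leave the probability of an
alternative fixed.

\begin{lemma}\label{lem:swap}
If $Q,Q'\in\D$ are adjacent and differ by a swap of $a$ and $b$, then
$\varphi(Q,P_{-i})-\varphi(Q',P_{-i})$ is a multiple of $\e_a-\e_b$, for all $i$
and $P_{-i}$.
\end{lemma}

\begin{proof}
By strategy-proofness in both directions, the two lotteries agree on every common
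upper contour set of $Q$ and $Q'$. For $c\notin\{a,b\}$, the set $\{c\}$ is the
difference of two nested sets of this kind. So the lotteries agree outside
$\{a,b\}$, and both have total mass one.
\end{proof}

\begin{lemma}\label{lem:invariance}
If $Q\equiv_k Q'$, then $\varphi_k(Q,P_{-i})=\varphi_k(Q',P_{-i})$ for all $i$ and
$P_{-i}$.
\end{lemma}

\begin{proof}
It is enough to treat adjacent $Q$ and $Q'$, neither with peak $k$. Let $\{a,b\}$
be the swapped pair. By Lemma~\ref{lem:swap} we may assume $k\in\{a,b\}$. The swap
is then not in the first two places, so $Q$ and $Q'$ have the same peak. Put
\[
\delta(P_{-i})=\varphi(Q,P_{-i})-\varphi(Q',P_{-i}).
\]
Suppose that a voter $j\ne i$ moves to an adjacent member of $\D$ by swapping a
pair $\{c,d\}\ne\{a,b\}$. By Lemma~\ref{lem:swap} for voter $i$, the old and new
values of $\delta$ are multiples of $\e_a-\e_b$, and so is their difference. By
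Lemma~\ref{lem:swap} for voter $j$, each of the two terms of $\delta$ changes by a
multiple of $\e_c-\e_d$, and so does $\delta$. The two vectors are linearly
independent. Hence $\delta$ does not change.

Each $P_j$ agrees on $\{a,b\}$ with one of $Q$ and $Q'$. By \eqref{eq:NR}, it can be
turned into that preference along a path that never swaps $a$ with $b$. Doing this
for each $j\ne i$ in turn leaves $\delta$ unchanged. At the end all voters have the
peak $r_1(Q)=r_1(Q')$, so $\delta=0$ by unanimity.
\end{proof}

\noindent
\textbf{Step 2.} For $S\subseteq N$, let $P^S$ be the profile at which the members
of $S$ report $\PR$ and the others report $\PL$. Define $\beta_S=\varphi(P^S)$.
Unanimity gives ballot unanimity. Since $[k,m]$ is an upper contour set of $\PR$,
strategy-proofness for voter $i\notin S$ at $P^{S\cup\{i\}}$ gives
$w_k(S\cup\{i\})\ge w_k(S)$. So the ballots are monotone.

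Fix $P$ and $k$, and apply Lemmas~\ref{lem:link}(a) and~\ref{lem:invariance}. If
$r_1(P_i)<k$, replacing $P_i$ by $\PL$ preserves the probability of each $l\ge k$.
If $r_1(P_i)\ge k$, replacing $P_i$ by $\PR$ preserves the probability of each
$l<k$. In both cases the probability of $[k,m]$ is preserved. Making these
replacements one voter at a time turns $P$ into $P^{S(k,P)}$. This proves
\eqref{eq:tail}, so $\varphi$ is a PFBR. If $\kr-\kl=1$, nothing more is required.

\medskip\noindent
\textbf{Step 3.} Let $k$ be a valley, so that $1<k<m$. By
Lemmas~\ref{lem:link}(b) and~\ref{lem:invariance}, the probability of $k$ never
changes when a voter switches between $\PL$ and $\PR$. We use this twice.

First, $\beta_S(k)=\beta_\emptyset(k)=0$ for all $S$, that is, $w_k=w_{k+1}$.
Second, give voter $i$ a preference with peak $k$, and let the others report as
at $P^S$, where $S\subseteq N\setminus\{i\}$. By Step~2, the probability of $k$ is
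\[
w_k(S\cup\{i\})-w_{k+1}(S)=w_k(S\cup\{i\})-w_k(S).
\]
This probability does not depend on $S$. Since $w_k(\emptyset)=0$, it equals
$w_k(\{i\})$. So $w_k$ is additive, and as $w_k(N)=1$ it is a probability measure
on $N$.

Finally let $\kr-\kl>1$, and apply this to the valleys $\kl+1$ and $\kr-1$. Both
$w_{\kl+1}$ and $w_{\kr}=w_{\kr-1}$ are probability measures on $N$, and
\[
w_{\kl+1}(S)\ge w_{\kl+2}(S)\ge\dots\ge w_{\kr}(S)\qquad(S\subseteq N).
\]
The same chain for $N\setminus S$ gives $w_{\kl+1}(S)\le w_{\kr}(S)$, so equality
holds throughout. This is \eqref{eq:additive} with
$\varepsilon_i=w_{\kr}(\{i\})$. Hence $\varphi$ is a $(\kl,\kr)$-PFBR, and the
theorem is proved. \qed

\end{document}
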